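# Eliciting Mallows Mixtures: A Proof by Wrapping Around

Claude

*Autonomous unpublished manuscript*

## Abstract

Peters and Procaccia showed that a ranking drawn from a mixture of $k$ Mallows models over $m$ alternatives can be elicited with $\log k+O(m)$ pairwise comparisons in expectation. Their proof evaluates the entropy of a truncated geometric distribution and then passes to rankings and to mixtures. We give a shorter, self-contained proof with no loss in the constants. A Mallows ranking is determined by the remainders of $m-1$ independent geometric variables, and an outcome is at least as likely as the random choices that produce it. Taking logarithms gives the theorem. As by-products, we attain the same query bound with an efficient algorithm, and we prove the conjecture of Peters and Procaccia on Plackett–Luce models.

## 1 Introduction

To learn how a person ranks $m$ alternatives, we can ask her to compare them two at a time. Without prior information this takes about $m\log m$ questions. Peters and Procaccia (2021) proved that far fewer are needed if her ranking is a noisy copy of one of $k$ known rankings. Under Mallows noise with dispersion $\phi<1$, the entropy of the ranking is at most $\log k+\Gamma_\phi m$, where

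$$\Gamma_\phi=\log\frac1{1-\phi}+\frac{\phi}{1-\phi}\log\frac1\phi .$$

The expected number of queries exceeds the entropy by at most $2(m-1)$. We regard this combination of their Theorems 1, 3 and 6 as their main theorem.

In their proof, $\Gamma_\phi$ emerges as the limit of a more complicated expression. But it is also the entropy of an ordinary geometric variable, which prompts a question:

> *Can the bound be read off from a way of sampling the ranking, with no need to compute the entropy of a Mallows model?*

**Approach and Results** It can. We pick a mixture component, draw $m-1$ geometric variables, and use them as insertion positions, wrapping around whenever one overshoots the list. These choices carry at most $\log k+(m-1)\Gamma_\phi$ bits, and they determine the ranking (Theorem 4).

This observation replaces the closed form for the entropy of a truncated geometric distribution, the proof that it is monotone in the truncation point, and the passage to the limit. It also replaces the chain rule and the grouping argument for mixtures, because one inequality handles all insertions and all components together. The sorting step remains that of Moran and Yehudayoff (2016), which we prove in full.

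The proof of the main theorem ends with Theorem 4 and relies on no outside result. The later statements are additions. Theorem 5 gives an efficient algorithm for mixtures, and Theorems 6 and 7 treat Plackett–Luce models.

**Related Work** The search in Section 2 is the midpoint method of Gilbert and Moore (1959). Fredman (1976) used weighted insertion to sort within a given set of permutations, and Moran and Yehudayoff (2016) extended his algorithm to distributions.

The sampler in Section 3 is also classical. Repeated insertion is studied by Doignon, Pekeč, and Regenwetter (2004). Cyclic coin-tossing games that weight permutations by their inversions appear in Rawlings (1992). Remainders of geometric variables underlie Golomb codes (Golomb 1966; Gallager and Van Voorhis 1975). Our contribution is to use this sampler in place of the entropy analysis.

Closest to that analysis are Wang, Mazumdar, and Wornell (2015), who sum truncated geometric entropies to show that a Mallows model has entropy $\Gamma_\phi m+O(1)$. Thus the coefficient $\Gamma_\phi$ cannot be improved. Meilă (2025) gives exact formulas for generalized Mallows models. Another route is to bound the expected number of inversions (see Fligner and Verducci 1986) and use the maximum-entropy property of the geometric distribution. We use that idea for Plackett–Luce models, but Theorem 4 needs neither step.

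Algorithm 2 borrows multiplicative weights from Littlestone and Warmuth (1994). Bai and Coester (2023) use such weights to sort with $k$ predictors, under a different error measure and with overhead $O(\log k\log m)$.

## 2 Insertion Sort with a Prior

The alternatives are $c_1,\dots,c_m$, and $\sigma$ is the unknown ranking. Logarithms are binary, and all our distributions over rankings have full support. The entropy of $\mathcal D$ is $H(\mathcal D)=\mathbb E_{\sigma\sim\mathcal D}\log(1/\mathcal D(\sigma))$.

Suppose we have sorted $c_1,\dots,c_{i-1}$, where $i\ge2$, and seek the position $s\in\{1,\dots,i\}$ of $c_i$, counted from the top. Comparing $c_i$ with the $t$-th entry of the list tells us whether $s\le t$. Represent the positions by *marks* $x_1<\dots<x_i$ in an interval $[0,W]$. For any real $y$, we can then decide whether $x_s\le y$ with at most one query. *Bisection* starts from $[0,W]$ and repeatedly keeps the half containing $x_s$, until only one mark is left.

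**Lemma 1.** *If all other marks are at distance at least $W'/2>0$ from $x_s$, then bisection finds $s$ with at most $\log(W/W')+2$ queries.*

*Proof.* Suppose there are $T$ halvings. Before the last one, the interval has length at most $W/2^{T-1}$ and contains both $x_s$ and another mark. Hence $W/2^{T-1}\ge W'/2$. □

The following algorithm is, up to rescaling, the one used by Peters and Procaccia.

> **Algorithm 1.** Start with the list $(c_1)$. For $i=2,\dots,m$:
>
> 1. Let $p_t$ be the probability that a ranking drawn from $\mathcal D$ agrees with the list obtained by inserting $c_i$ in position $t$.
> 2. Set $x_t=p_1+\dots+p_{t-1}+p_t/2$ and $W=p_1+\dots+p_i$.
> 3. Find $s$ by bisection and insert $c_i$ there.

**Theorem 2** (Moran and Yehudayoff 2016)**.** *Algorithm 1 elicits $\sigma$ with at most $\log(1/\mathcal D(\sigma))+2(m-1)$ queries. For $\sigma\sim\mathcal D$, the expected number is therefore at most $H(\mathcal D)+2(m-1)$.*

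*Proof.* Let $W_i$ be the probability that a ranking drawn from $\mathcal D$ agrees with $\sigma$ on $c_1,\dots,c_i$. In step $i$, Lemma 1 applies with $W=W_{i-1}$ and $W'=p_s=W_i$. The logarithms telescope from $W_1=1$ to $W_m=\mathcal D(\sigma)$. □

## 3 A Single Mallows Model

Let $\mathrm{KT}(\sigma,\rho)$ count the pairs of alternatives that $\sigma$ and $\rho$ order differently. The Mallows (1957) model with reference ranking $\rho$ and dispersion $\phi\in(0,1)$ is the distribution $\mathcal M_{\rho,\phi}(\sigma)\propto\phi^{\mathrm{KT}(\sigma,\rho)}$.

Call $G$ *$\phi$-geometric* if $\Pr[G=g]=(1-\phi)\phi^g$ for $g=0,1,2,\dots$. Its mean is $\phi/(1-\phi)$, so

$$\mathbb E\log\frac1{(1-\phi)\phi^G}=\Gamma_\phi. \tag{1}$$

**Lemma 3.** *Let $G_2,\dots,G_m$ be independent and $\phi$-geometric. Take the alternatives in the order given by $\rho$, best first. For $i\ge2$, insert the $i$-th above exactly $G_i\bmod i$ of those already placed. The resulting ranking has distribution $\mathcal M_{\rho,\phi}$.*

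*Proof.* Replacing a value $g$ by $g+v$ multiplies its probability by $\phi^v$. Hence

$$\Pr[G_i\bmod i=v]=\phi^v\Pr[G_i\bmod i=0]\qquad(0\le v<i).$$

Each ranking $\sigma$ arises from exactly one sequence of remainders $v_2,\dots,v_m$, and step $i$ creates $v_i$ disagreements with $\rho$. So the probability of $\sigma$ is proportional to $\phi^{v_2+\dots+v_m}=\phi^{\mathrm{KT}(\sigma,\rho)}$. □

## 4 Mixtures of Mallows Models

We can now prove the main theorem. A single Mallows model is the case $k=1$.

**Theorem 4.** *Let $\mathcal D=\sum_{j=1}^k\alpha_j\mathcal M_{\rho_j,\phi_j}$, where the $\alpha_j$ are positive and sum to $1$, and each $\phi_j\in(0,1)$. Put*

$$B=\sum_{j=1}^k\alpha_j\Big(\log\frac1{\alpha_j}+(m-1)\Gamma_{\phi_j}\Big).$$

*Then $H(\mathcal D)\le B$, and Algorithm 1 elicits $\sigma\sim\mathcal D$ with at most $B+2(m-1)$ queries in expectation.*

*Proof.* Draw $J$ with $\Pr[J=j]=\alpha_j$, and then generate $\sigma$ as in Lemma 3 using $\rho_J$ and $\phi_J$. Thus $\sigma\sim\mathcal D$. The values of $J,G_2,\dots,G_m$ determine $\sigma$, so $\sigma$ is at least as likely as those values:

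$$\mathcal D(\sigma)\ \ge\ \alpha_J\prod_{i=2}^m(1-\phi_J)\,\phi_J^{G_i}.$$

Apply $-\log$ and take expectations, using (1) conditionally on $J$. This gives $H(\mathcal D)\le B$, and Theorem 2 gives the query bound. □

Since $\sum_j\alpha_j\log(1/\alpha_j)\le\log k$, we have

$$B\le\log k+(m-1)\max_j\Gamma_{\phi_j}.$$

This is the bound of Peters and Procaccia, and it is $\log k+O(m)$ when the dispersions are bounded away from $1$. Their optimality statement also carries over. The answer strings of an elicitation scheme form a prefix code, whose expected length is at least $H(\mathcal D)$ (Shannon 1948), so Algorithm 1 is within $2(m-1)$ queries of optimal.

**An efficient algorithm** Peters and Procaccia point out that it is unclear how to compute the insertion probabilities of a mixture efficiently, and they estimate them by sampling. The bound of Theorem 4 can be attained without these probabilities, because Lemma 1 lets us choose other marks. For integers $z\ge0$, define

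$$F_\phi(z)=1-\tfrac12\phi^{z},\qquad F_\phi(-z)=\tfrac12\phi^{z}.$$

The function $F_\phi$ is increasing on the integers and takes values in $(0,1)$. For $z\ge0$, its increments from $z$ to $z+1$ and from $-z-1$ to $-z$ both equal $\frac12(1-\phi)\phi^z$. Hence

$$|F_\phi(z\pm1)-F_\phi(z)|\ge\tfrac12(1-\phi)\phi^{|z|}\qquad\text{for all }z\in\mathbb Z. \tag{2}$$

> **Algorithm 2.** Start with the list $(c_1)$ and weights $a_j=\alpha_j$. For $i=2,\dots,m$:
>
> 1. Let $r_j$ be the position of $c_i$ among $c_1,\dots,c_i$ in $\rho_j$.
> 2. Set $x_t=\sum_j a_jF_{\phi_j}(t-r_j)$ and $W=\sum_j a_j$.
> 3. Find $s$ by bisection and insert $c_i$ there. Before each halving, shrink the interval to the span of the marks it contains.
> 4. Multiply each $a_j$ by $(1-\phi_j)\phi_j^{|s-r_j|}$.

**Theorem 5.** *In the setting of Theorem 4, Algorithm 2 elicits $\sigma\sim\mathcal D$ with at most $B+2(m-1)$ queries in expectation. It performs a number of arithmetic operations polynomial in $k$ and $m$.*

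*Proof.* Shrinking leaves the proof of Lemma 1 intact and ensures that every halving discards a mark. So each insertion takes fewer than $m$ halvings, and the operation count is polynomial.

By (2), Lemma 1 applies with $W'$ equal to the total weight after the update. The logarithms telescope, so for every $j$ the number $Q$ of queries is at most $\log(1/a_j)+2(m-1)$, where $a_j$ now denotes the final weight.

In step $i$, the numbers $s-1$ and $r_j-1$ count the earlier alternatives ranked above $c_i$ by $\sigma$ and by $\rho_j$, respectively. Thus $|s-r_j|$ is at most the number of pairs $\{c_h,c_i\}$ with $h<i$ on which these rankings disagree (compare Wang, Mazumdar, and Wornell 2015, Theorem 2). Summing over $i$ gives

$$Q\le 2(m-1)+\log\frac1{\alpha_j}+(m-1)\log\frac1{1-\phi_j}+\mathrm{KT}(\sigma,\rho_j)\log\frac1{\phi_j}.$$

Generate $\sigma$ as in the proof of Theorem 4 and take $j=J$. Since $\mathrm{KT}(\sigma,\rho_J)=\sum_i(G_i\bmod i)\le\sum_iG_i$, equation (1) gives $\mathbb E\,Q\le B+2(m-1)$. □

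## 5 Plackett–Luce Priors

Given positive weights $w_1,\dots,w_m$, the Plackett–Luce distribution $\mathcal D_{\mathbf w}$ fills the ranking from the top. Each position goes to a remaining alternative, chosen with probability proportional to its weight. Peters and Procaccia show that the entropy is $\Omega(m\log m)$ for arithmetic weights (their Theorem 9) and $O(m)$ for geometric weights with ratio $\phi\le\frac12$ (their Theorem 12). They conjecture that the second bound holds for every $\phi<1$. Bounding the probability of a whole ranking at once settles all three statements.

**Theorem 6.** *If $0<w_1\le\dots\le w_m$ is an arithmetic progression, then $H(\mathcal D_{\mathbf w})\ge\log m!-m$.*

*Proof.* When $r$ alternatives remain, their total weight is at least $w_1+\dots+w_r\ge rw_r/2$. Each weight occurs once as a numerator in the product defining $\mathcal D_{\mathbf w}(\sigma)$. So every ranking satisfies

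$$\mathcal D_{\mathbf w}(\sigma)\le\prod_{r=1}^m\frac{w_r}{rw_r/2}=\frac{2^m}{m!}.$$

Apply $-\log$ and take expectations. □

**Theorem 7.** *Let $\phi\in(0,1)$. If $w_{i+1}\le\phi w_i$ for all $i<m$, then $H(\mathcal D_{\mathbf w})\le(m-1)\Gamma_\phi$.*

*Proof.* Let $\rho$ be the ranking $c_1\succ\dots\succ c_m$, and let $\sigma\sim\mathcal D_{\mathbf w}$. For $i<j$, condition on the first draw that selects $c_i$ or $c_j$. It selects $c_j$ with probability $w_j/(w_i+w_j)\le\phi^{j-i}$. Summing over pairs gives $\mathbb E\,\mathrm{KT}(\sigma,\rho)\le(m-1)\phi/(1-\phi)$.

One way to produce a given ranking $\sigma$ in Lemma 3 is for each $G_i$ to equal the required remainder. Hence $\mathcal M_{\rho,\phi}(\sigma)\ge(1-\phi)^{m-1}\phi^{\mathrm{KT}(\sigma,\rho)}$. Gibbs' inequality states that $H(\mathcal P)\le\mathbb E_{\sigma\sim\mathcal P}\log(1/\mathcal P'(\sigma))$ for any distributions $\mathcal P,\mathcal P'$ on a finite set. With $\mathcal P'=\mathcal M_{\rho,\phi}$, it yields

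$$H(\mathcal D_{\mathbf w})\le(m-1)\log\frac1{1-\phi}+\mathbb E\,\mathrm{KT}(\sigma,\rho)\,\log\frac1\phi\le(m-1)\Gamma_\phi. \qquad\square$$

By Theorem 2, such a ranking can be elicited with at most $(\Gamma_\phi+2)(m-1)$ queries in expectation.

## 6 Discussion

Each term of the query bound now has a direct explanation: $\log k$ pays for the choice of component, $\Gamma_\phi$ for one geometric variable, and $2$ for the overhead of one search. The sampler discards the quotients $\lfloor G_i/i\rfloor$, and accepting this waste is what removes the calculation. For a single model with fixed $\phi$, the asymptotics of Wang, Mazumdar, and Wornell show that only $O(1)$ bits are lost in total.

Algorithm 2 needs the components to be listed explicitly. It would be interesting to know which implicitly described mixtures with exponentially many components admit the same guarantee in time polynomial in $m$.
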